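# Relocating K Stations at a Time: The Worst-Case Efficiency of Discrete Exchange Algorithms

Claude

*Autonomous unpublished manuscript*

## Preface

An exchange algorithm improves a network of $N$ stations by moving at most $K$ of them at a time. Fedorov (1986) proved convergence when the exchanged share of the design tends to zero, and left open the discrete case, where this share is $K/N$. This paper studies how good a network must be if no exchange of at most $K$ stations improves it. The setting is linear regression with $m\ge2$ parameters, uncorrelated errors, and no constraint other than one station per site.

For $K<m$, the A- and E-efficiencies of such a network can be arbitrarily small. For $K\ge m$, every concave homogeneous criterion has a positive guarantee that depends neither on the regressors nor on $N$.

For the A-criterion, the best guarantee valid for all $N$ is exactly $(K-m+1)/K$. For arbitrary criteria we obtain the lower edge of Wachter's limiting law for the ratio of two Wishart matrices. The E-criterion shows that this second guarantee is asymptotically exact when $K$ and $m$ grow proportionally. Thus enlarging the network does not remove the worst-case loss, whereas enlarging $K/m$ does.

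## 1. Introduction

The size of an exchange is limited in two common situations.

**Example 1.** An agency operates a monitoring network and can relocate $K$ stations a year. It will not accept a year in which accuracy deteriorates. It needs to know how close to the best network it can come, and how soon.

**Example 2.** An exact design is computed by replacing up to $K$ points at a time until no replacement helps. The user needs to know which $K$ guarantees a prescribed efficiency.

Let $X$ be a finite set of sites. A station at $x\in X$ observes $\vartheta^Tf(x)$, $\vartheta\in\mathbb R^m$. The errors are uncorrelated and have unit variance. Different sites may have the same vector $f(x)$. A *network* is a set $S\subset X$ of $N$ sites. For any $R\subset X$ put
$$M(R)=\sum_{x\in R}f(x)f^T(x).$$
The rule of one station per site is the discrete form of Fedorov's constraint $\xi\le\Psi$.

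A *criterion* is a nonnegative, concave, positively homogeneous, upper semicontinuous function $\Phi$ on the positive semidefinite matrices (see Pukelsheim, 2006). It is to be maximized. Such a function is monotone in the Loewner order $\succeq$, and $\Phi(M)=\lim_{\varepsilon\downarrow0}\Phi(M+\varepsilon I)$. Kiefer's criteria are
$$\Phi_p(M)=(\operatorname{tr}M^{-p})^{-1/p}\quad(0<p<\infty),\qquad \Phi_\infty(M)=\lambda_{\min}(M),$$
with value zero at singular matrices. Here $\Phi_1$ is the A-criterion and $\Phi_\infty$ is the E-criterion. We write $\Phi(S)=\Phi[M(S)]$ and let $\Phi^*$ be the maximum over all networks.

A *$K$-exchange* replaces $S$ by a network $S'$ with $|S\setminus S'|\le K$. A network is *$K$-stable* if no $K$-exchange increases $\Phi$. The object of study is
$$e(\Phi,K,N)=\inf\ \Phi(S)/\Phi^*,$$
where the infimum is over all $X$ and $f$ with $\Phi^*>0$ and all $K$-stable networks $S$.

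Earlier guarantees concern $K=1$. For the D-criterion, single exchanges give an efficiency tending to one as $N/m\to\infty$ (Madan et al., 2019; Lau and Zhou, 2022). For the A- and E-criteria, these papers show that single exchanges can fail. Their positive results for these two criteria need short regressors, a well-conditioned near-optimal design, or a modified procedure. Methods that round a continuous optimum need no such conditions (Allen-Zhu et al., 2021; Nikolov et al., 2022; Lau et al., 2024), but they do not describe $K$-stable networks. We know of no earlier positive lower bound for $e(\Phi_1,K,N)$ or $e(\Phi_\infty,K,N)$ that holds for a fixed $K$ and all $N$.

For $K\ge m$ define
$$\rho_A=\frac{K-m+1}{K},\qquad \rho_E=\omega\Big(\frac m{K+1}\Big),\qquad\text{where}\quad \omega(t)=\frac{1-\sqrt{2t-t^2}}{1+\sqrt{2t-t^2}}. \tag{1}$$
For $m\ge2$ and $N\ge\max(m,K)$ we prove the following.

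| Criterion | Conditions | Worst-case efficiency |
|---|---|---|
| $\Phi_p$, $0<p\le\infty$ | $K<m$ | $e=0$ |
| any criterion | $K\ge m$ | $e\ge\rho_E$ |
| linear criteria; $\Phi_p$, $0<p\le1$ | $K\ge m$ | $e\ge\rho_A$ |
| $\Phi_p$, $0<p<\infty$ | $K\ge m$ both fixed, $N\to\infty$ | $e\to\rho_A$ |
| $\Phi_\infty$ | $m\to\infty$, $m/K\to t\in(0,1)$, $N/m\to\infty$, $\log N=o(m)$ | $e\to\omega(t)$ |

In particular, let $0<\varepsilon<1$. A-efficiency $1-\varepsilon$ is guaranteed for all $N$ if and only if $K\ge(m-1)/\varepsilon$. The same efficiency is guaranteed for every criterion if $K\ge8m/\varepsilon^2$. The constant $8$ cannot be lowered uniformly in $m$ and $\varepsilon$.

Section 2 proves two exchange inequalities for a pair of networks. The main one is a matrix inequality that involves no criterion. Section 3 applies them to the exchange procedure, and Section 4 establishes the sharpness statements.

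## 2. Exchange Properties of Networks

The following assumptions will be used:

a) $m\le K\le N$;

b) $\Phi$ is a criterion in the sense of Section 1;

c) there is a set $\mathcal W$ of nonzero positive semidefinite matrices such that
$$1/\Phi(M)=\inf_{W\in\mathcal W}\operatorname{tr}WM^{-1}\quad\text{for all }M\succ0 .$$

Assumption (c) holds for the linear criteria (A, c, average prediction variance), where $\mathcal W$ has one element. It also holds for the D-criterion and for $\Phi_p$ with $p\le1$. For these, $1/\Phi$ is a concave, increasing, homogeneous function of $M^{-1}$, and hence the infimum of its tangents.

The first lemma extends a property of sums of Bernoulli variables (Darroch, 1964) to "probabilities" that may exceed one. The extremal argument is that of Hoeffding (1956).

**Lemma 1.** *For $v\in[0,\infty)^u$ let $b_j(v)$ be the coefficient of $s^j$ in $\prod_{l=1}^u(1-v_l+v_ls)$. Let $1\le k\le u$.*

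*(i) If all $v_l>0$ and $\sum v_l<k+1$, then $b_k(v)>0$.*

*(ii) On the set $\sum v_l\le k-1$, the function $b_k$ is nondecreasing in each variable.*

**Proof.** A symmetric function that is affine in each variable attains its minimum over $\{v\ge0,\ \sum v_l=\text{const}\}$ at a point whose nonzero coordinates are equal. Indeed, take a minimizer with the fewest nonzero coordinates. With $v_i+v_j$ and the other variables fixed, the function has the form $c_0+c_1v_iv_j$. If $v_i$ and $v_j$ are positive and different, minimality forces $c_1=0$. One of them can then be made zero, a contradiction.

At a point with $n$ nonzero coordinates equal to $t$, we have $b_j=\binom nj t^j(1-t)^{n-j}$ for $j\le n$, and $b_j=0$ for $j>n$.

(i) If $nt<k+1$, then $n\le k$ or $t<1$. So $b_k\ge0$ on the connected open set described in (i). Since $b_k$ is a nonzero harmonic polynomial, the minimum principle makes it positive there.

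(ii) The derivative $\partial b_k/\partial v_l$ equals $b_{k-1}-b_k$ evaluated at the other $u-1$ variables. It suffices to check its sign at the special points with $nt\le k-1$. If $n<k$, then $b_k=0\le b_{k-1}$. If $n\ge k$, then $t<1$ and
$$\frac{b_k}{b_{k-1}}=\frac{(n-k+1)t}{k(1-t)}\le\frac{k-1}k .\qquad\blacksquare$$

The next lemma uses the interlacing method of Marcus, Spielman and Srivastava (2015), which Anari and Oveis Gharan (2014) extended to random subsets of fixed size. A real polynomial is *real stable* if it is zero or has no zero with all variables in the open upper half-plane. We use two facts from Marcus et al. (2015, Section 6 and Lemmas 4.2, 4.5).

- Real stability is preserved by differentiation, by the operators $1-a\,\partial/\partial\tau$ with real $a$, and by setting a variable to zero. A nonzero real stable polynomial in one variable has only real roots.
- Let $q_0,q_1$ have the same degree and positive leading coefficients, and let all their convex combinations have only real roots. Then the largest root of at least one of them does not exceed the largest root of $q_0+q_1$.

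Part (i) below is close to the subset selection theorem of Xie and Xu (2021). Part (ii) selects a subset while controlling a second, unrelated trace. This is what will allow deletion and inclusion to be treated together.

**Lemma 2.** *Let $J$ be a set of $u$ sites with $P=M(J)\ne0$. Let $H\succ0$, $0<y<1$ and $1\le k\le u$. Put*
$$\nu=uy+y(1-y)\operatorname{tr}H^{-1}P,\qquad H_R=H-yP+M(R)\quad(R\subset J).$$

*(i) If $\nu\le k+1$, there is a set $R$ of size $k$ with $H_R\succeq0$.*

*(ii) If $\nu\le k-1$ and $W\succ0$, there is a set $R$ of size $k$ with $H_R\succ0$ and $\operatorname{tr}WH_R^{-1}\le\operatorname{tr}WH^{-1}$.*

**Proof.** In case (i) put $a=0$ and $W=I$. In case (ii) put $a=1/\operatorname{tr}WH^{-1}$. Define
$$d_R(w,\tau)=\det(H_R+wI+\tau W),\qquad p_R(w)=d_R(w,0)-a\,\partial_\tau d_R(w,0).$$
Each $p_R$ is monic of degree $m$. Let $p=\sum_{|R|=k}p_R$.

*Selection.* Fix $R_0\subset J_0\subset J$ and numbers $z_x>0$ for $x\in J\setminus J_0$. A determinant is affine in the coefficient of each rank-one term, so
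$$\sum_{R\cap J_0=R_0}d_R\prod_{x\in R\setminus J_0}(z_xs)=\prod_{x\in J\setminus J_0}(1+z_xs)\ \det\Big(H_{R_0}+wI+\tau W+\sum_{x\in J\setminus J_0}\frac{z_xs}{1+z_xs}f(x)f^T(x)\Big). \tag{2}$$
If $s,w,\tau$ lie in the upper half-plane, the last matrix has positive definite imaginary part. Hence (2) is real stable in $(s,w,\tau)$. Apply $1-a\partial_\tau$, set $\tau=0$, and extract the coefficient of $s^{k-|R_0|}$. It follows that
$$\sum_{|R|=k,\ R\cap J_0=R_0}p_R(w)\prod_{x\in R\setminus J_0}z_x$$
has only real roots whenever the sum is nonempty.

Take $z_x=z$ for one site $x$, and all other weights equal to one. The sum becomes $q_0+zq_1$, where $q_0$ collects the sets without $x$ and $q_1$ those with $x$. If both parts are nonempty, all their convex combinations have only real roots, the endpoints being obtained by continuity. So we can decide whether $x\in R$ without increasing the largest root. If one part is empty, the decision is forced and the sum does not change.

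Starting from $J_0=\emptyset$ and deciding the sites in turn, we obtain a set $R$ of size $k$ such that the largest root of $p_R$ does not exceed that of $p$.

*The polynomial $p$ has no positive root.* Let $w>0$, $\tau\ge0$ and $G=H+wI+\tau W$. Let $\pi_1\ge\dots\ge\pi_u\ge0$ be the eigenvalues of the $u\times u$ matrix $\big(f^T(x)G^{-1}f(x')\big)_{x,x'\in J}$, and put $v_l=y+y(1-y)\pi_l$. Identity (2) with $J_0=\emptyset$ and $z_x=y/(1-y)$ gives
$$\sum_R (ys)^{|R|}(1-y)^{u-|R|}d_R=(1-y+ys)^u\det\Big(G+\frac{y(1-y)(s-1)}{1-y+ys}P\Big)=\det G\prod_{l=1}^u(1-v_l+v_ls).$$
Therefore
$$y^k(1-y)^{u-k}\sum_{|R|=k}d_R(w,\tau)=b_k(v)\det G. \tag{3}$$
Since $\sum v_l=uy+y(1-y)\operatorname{tr}G^{-1}P<\nu$, Lemma 1(i) shows that (3) is positive. In case (i) this means $p(w)>0$.

In case (ii), each $v_l$ is nonincreasing in $\tau$. By Lemma 1(ii), so is $b_k(v)$. Thus at $\tau=0$
$$\partial_\tau\log\sum_{|R|=k}d_R\le\partial_\tau\log\det G=\operatorname{tr}W(H+wI)^{-1}<1/a,$$
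and again $p(w)>0$.

*Conclusion.* The selected $p_R$ has no positive root. In case (i) this says that $H_R\succeq0$. In case (ii), on the half-line $w>-\lambda_{\min}(H_R)$,
$$p_R(w)=\det(H_R+wI)\,\big[1-a\operatorname{tr}W(H_R+wI)^{-1}\big].$$
On this half-line the trace decreases from $+\infty$ to $0$, so the bracket vanishes at a single point $w_0$. We must have $w_0\le0$. Hence $\lambda_{\min}(H_R)>0$ and $\operatorname{tr}WH_R^{-1}\le1/a$. $\blacksquare$

**Theorem 1.** *If assumption (a) holds, then for any networks $S$ and $T$ there are a network $S'$ and a number $\theta$ with*
$$S\cap T\subset S'\subset S\cup T,\qquad |S\setminus S'|\le K,\qquad K/N\le\theta\le1, \tag{4}$$
*such that*
$$M(S')\succeq(1-\theta)M(S)+\theta\rho_E\,M(T). \tag{5}$$

**Proof.** Put
$$u=|S\setminus T|,\quad L=K+1,\quad P=M(S\setminus T),\quad Q=M(T\setminus S).$$
If $u\le K$, take $S'=T$ and $\theta=1$. Now let $u\ge L$. It suffices to find $R\subset S\setminus T$ of size $u-K$, $E\subset T\setminus S$ of size $K$, and $\theta\in[L/u,1]$ such that
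$$M(R)+M(E)\succeq(1-\theta)P+\theta\rho_EQ. \tag{6}$$
Then $S'=(S\cap T)\cup R\cup E$ satisfies (4) and (5), because $1-\theta+\theta\rho_E\le1$.

Since $u>m$, an arbitrarily small perturbation of the vectors makes $P$ and $Q$ positive definite. There are finitely many pairs $(R,E)$ and the range of $\theta$ is compact, so (6) passes to the limit. We therefore assume $P,Q\succ0$.

By (1), the number $\sigma=\sqrt{\rho_E}$ satisfies $L(1-\sigma)^2=m(1+\sigma^2)$. For $0\le r\le m$ the Cauchy–Schwarz inequality gives $\sigma\sqrt r+\sqrt{m-r}\le(1-\sigma)\sqrt L$. Hence
$$\big(\sqrt L-\sqrt{m-r}\big)^2\ge\rho_E\big(\sqrt L+\sqrt r\big)^2. \tag{7}$$
The number $r$ will be the share of the $m$ dimensions charged to deletion, and $m-r$ the share charged to inclusion.

*Parameters for inclusion.* For $0\le r<m$ put
$$y_2=\frac{\sqrt L\,(\sqrt L-\sqrt{m-r})}{u},\qquad \beta=\frac{\sqrt{m-r}\,(\sqrt L-\sqrt{m-r})}{u}.$$
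Then $0<y_2<1$, $\beta>0$, and
$$uy_2+y_2\frac{m-r}{\beta}=L,\qquad y_2-\beta=\frac{(\sqrt L-\sqrt{m-r})^2}{u}. \tag{8}$$
If $u=L$, take $r=0$ and apply Lemma 2(i) to $T\setminus S$ with $H=\beta Q$, $y=y_2$, $k=K$. Together with (7), this gives $M(E)\succeq(y_2-\beta)Q\succeq\rho_EQ$. So (6) holds with $\theta=1$ and any $R$. From now on $u>L$.

*Parameters for deletion.* For $0<r<\bar r=\min(m,u-L)$ define acute angles by $\sin^2\varphi=L/u$ and $\sin^2\psi=r/u$. Then $\varphi+\psi<\pi/2$. Put
$$\theta=\sin^2(\varphi+\psi),\qquad y_1=\frac{\cos\varphi\cos(\varphi+\psi)}{\cos\psi},\qquad \alpha=\tan\psi\,\sin(\varphi+\psi)\cos(\varphi+\psi).$$
The addition formulas give
$$1-y_1=\frac{\sin\varphi\sin(\varphi+\psi)}{\cos\psi},\qquad 1-\frac{y_1r}{u\alpha}=\frac{\sin\varphi\cos\psi}{\sin(\varphi+\psi)},\qquad y_1-\alpha=1-\theta .$$
In particular $0<y_1<1$. The product of the first two expressions is $L/u$, which means
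$$uy_1+y_1(1-y_1)\frac r\alpha=u-L. \tag{9}$$
Also $\sin\varphi\le\sin(\varphi+\psi)\le\sin\varphi+\sin\psi$, so
$$L/u\le\theta\le(\sqrt L+\sqrt r)^2/u. \tag{10}$$

*Choice of $r$.* Let $H=\alpha P+\beta Q$ and consider the continuous function
$$g(r)=\alpha\operatorname{tr}H^{-1}P-r=(m-r)-\beta\operatorname{tr}H^{-1}Q,\qquad 0<r<\bar r .$$
As $r\to0$, $\alpha$ is of exact order $\sqrt r$ and $\beta$ has a positive limit. So $g>0$ near $0$. As $r\to\bar r$ there are two cases.

- If $m<u-L$, then $\alpha$ has a positive limit and $\beta$ is of exact order $\sqrt{m-r}$. The second expression for $g$ is negative near $\bar r$.
- If $u-L\le m$, then $\alpha=O(\bar r-r)$, while $\beta\ge c\sqrt{\bar r-r}$ for some $c>0$. Hence $\alpha/\beta\to0$ and $g\to-\bar r<0$.

Thus $g$ has a zero. For this $r$,
$$\operatorname{tr}H^{-1}P=r/\alpha,\qquad\operatorname{tr}H^{-1}Q=(m-r)/\beta .$$

*The exchange.* Apply Lemma 2(ii) to $S\setminus T$ with this $H$, and with $y=y_1$, $k=u-K$, $W=Q$. By (9), $\nu=k-1$. We obtain $R$ such that
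$$H_1=H-y_1P+M(R)\succ0,\qquad\operatorname{tr}H_1^{-1}Q\le(m-r)/\beta .$$
Next apply Lemma 2(i) to $T\setminus S$ with $H_1$, $y=y_2$, $k=K$. By (8), $\nu\le L=k+1$. We obtain $E$ such that $H_1-y_2Q+M(E)\succeq0$, that is,
$$M(R)+M(E)\succeq(y_1-\alpha)P+(y_2-\beta)Q .$$
Here $y_1-\alpha=1-\theta$, and $y_2-\beta\ge\theta\rho_E$ by (7), (8) and (10). This is (6). $\blacksquare$

**Note 1.** Charging all $m$ dimensions to both deletion and inclusion would give the smaller constant $(\sqrt L-\sqrt m)^2/(\sqrt L+\sqrt m)^2$, familiar from Batson, Spielman and Srivastava (2012). The two operations in fact share the dimensions, and Theorem 5 shows that this accounting is asymptotically exact.

A better constant holds under assumption (c). It rests on the volume sampling bound (see Avron and Boutsidis, 2013), which we need with a fixed matrix added.

**Lemma 3.** *Let $J$ be a set of $u\ge m$ sites. Let $B\succ0$, $W\succeq0$, $0\le k\le u$, and put $c=\max(0,k-m+1)/(u-m+1)$. There is a set $R\subset J$ of size $k$ with*
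$$\operatorname{tr}W[B+M(R)]^{-1}\le\operatorname{tr}W[B+cM(J)]^{-1}.$$

**Proof.** The case $k<m$ is trivial, so let $k\ge m$. After a change of basis, $B=I$ and $M(J)=\operatorname{diag}(\pi_1,\dots,\pi_m)$. Define a linear functional on polynomials of degree at most $m$ by
$$\ell(z^j)=\prod_{i=0}^{j-1}\frac{k-i}{u-i}.$$
Let $R$ be a uniformly random subset of size $k$. The probability that it contains $j$ given sites is $\ell(z^j)$. Hence $\mathbf E\det[G+M(R)]=\ell\big(\det[G+zM(J)]\big)$ for every matrix $G$.

Put $q_l(z)=\prod_{i\ne l}(1+\pi_iz)$. Taking $G=I+\tau W$ and differentiating at $\tau=0$ gives
$$\mathbf E\big\{\det[I+M(R)]\operatorname{tr}W[I+M(R)]^{-1}\big\}=\sum_lW_{ll}\,\ell(q_l).$$
Since $\ell(z^{j+1})\ge c\,\ell(z^j)$ for $j\le m-1$, we also have, for each $l$,
$$\mathbf E\det[I+M(R)]=\ell\big((1+\pi_lz)q_l\big)\ge(1+c\pi_l)\,\ell(q_l).$$
So a weighted mean of the numbers $\operatorname{tr}W[I+M(R)]^{-1}$ is at most $\sum_lW_{ll}/(1+c\pi_l)$. $\blacksquare$

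**Theorem 2.** *If assumptions (a)–(c) hold, then for any networks $S$ and $T$ there are a network $S'$ and a number $\theta$ satisfying (4) such that*
$$\Phi(S')\ge(1-\theta)\Phi(S)+\theta\rho_A\Phi(T).$$

**Proof.** Define $u,P,Q$ as before. Again only the case $u>K$ needs proof. Put
$$c_1=\frac{\max(0,u-K-m+1)}{u-m+1},\qquad c_2=\frac{K-m+1}{u-m+1},\qquad\theta=1-c_1=\min\Big(1,\frac K{u-m+1}\Big).$$
Then $\theta\ge K/N$ and $c_2\ge\theta\rho_A$. Therefore
$$M(S\cap T)+c_1P+c_2Q\succeq C:=(1-\theta)M(S)+\theta\rho_AM(T).$$

Fix $\varepsilon>0$ and $W\in\mathcal W$, and let $B_\varepsilon=M(S\cap T)+\varepsilon I$. Choose $R\subset S\setminus T$ of size $u-K$ by Lemma 3 with $B=B_\varepsilon+c_2Q$. Then choose $E\subset T\setminus S$ of size $K$ by Lemma 3 with $B=B_\varepsilon+M(R)$. The network $S'=(S\cap T)\cup R\cup E$ satisfies
$$1/\Phi[M(S')+\varepsilon I]\le\operatorname{tr}W[M(S')+\varepsilon I]^{-1}\le\operatorname{tr}W(C+\varepsilon I)^{-1}.$$
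Taking the infimum over $W$ gives $\max_{S'}\Phi[M(S')+\varepsilon I]\ge\Phi(C+\varepsilon I)$, where the maximum is over the finitely many networks allowed by (4). Let $\varepsilon\to0$, and bound $\Phi(C)$ from below by concavity and homogeneity. $\blacksquare$

**Note 2.** Theorems 1 and 2 remain true if a fixed positive semidefinite matrix, representing prior information or immovable stations, is added to the information matrix of every network. It is absorbed into $M(S\cap T)$.

## 3. The Discrete Exchange Procedure

**Algorithm.** Start from any network $S_0$.

*Step a.* Given $S_s$, find sets $D_s\subset S_s$ and $E_s\subset X\setminus S_s$ with $0\le|D_s|=|E_s|\le K$ that maximize $\Phi\big((S_s\setminus D_s)\cup E_s\big)$.

*Step b.* Put $S_{s+1}=(S_s\setminus D_s)\cup E_s$.

**Theorem 3.** *Let assumptions (a) and (b) hold, and put $\rho=\rho_E$. Then*
$$\Phi(S_s)\ge\rho\,\Phi^*\big[1-(1-K/N)^s\big]\qquad\text{and}\qquad e(\Phi,K,N)\ge\rho .$$
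*If (c) also holds, both statements are true with $\rho=\rho_A$.*

**Proof.** Let $T$ be an optimal network. For every network $S$ there are a $K$-exchange $S'$ and a number $\theta\in[K/N,1]$ with
$$\Phi(S')-\Phi(S)\ge\theta\,[\rho\Phi^*-\Phi(S)]. \tag{11}$$
For $\rho_E$ this follows from Theorem 1, because $\Phi$ is monotone, concave and homogeneous. For $\rho_A$ it is Theorem 2.

If $S$ is $K$-stable, the left side of (11) is nonpositive, so $\Phi(S)\ge\rho\Phi^*$.

Along the algorithm $\Phi(S_s)$ does not decrease. By (11), the numbers $\Delta_s=\max\{0,\rho\Phi^*-\Phi(S_s)\}$ satisfy $\Delta_{s+1}\le(1-K/N)\Delta_s$. Finally, $\Delta_0\le\rho\Phi^*$. $\blacksquare$

**Note 1.** The agency of Example 1 reaches efficiency $(1-\varepsilon)\rho$ within $\lceil(N/K)\ln(1/\varepsilon)\rceil$ years. This holds for every initial network, even a singular one.

**Note 2.** Replacing each site by $N$ copies shows that Theorem 3 also holds for the standard design problem, in which observations may be repeated.

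**Note 3.** Let $\Phi^{**}\ge\Phi^*$ be the optimum of Fedorov's continuous problem, in which the sites carry weights in $[0,1]$ summing to $N$. Allen-Zhu et al. (2021) proved that $\Phi^*\ge(1-3\varepsilon)\Phi^{**}$ if $0<\varepsilon\le1/3$ and $N\ge5m/\varepsilon^2$. So the limits in Section 4 are unchanged if efficiency is measured against $\Phi^{**}$.

**Note 4.** Enumeration in Step a needs $|X|^{O(K)}$ evaluations of $\Phi$, which is polynomial for fixed $K$. Fedorov's rule is cheaper: it selects points by first derivatives and does not test for improvement. Theorem 3 is not a statement about that rule. The examples below stop every procedure that accepts only improving $K$-exchanges, however it finds them.

## 4. Sharpness of the Guarantees

The first construction follows Madan et al. (2019) in using very long regressors to obstruct an exchange. The loss of $m-1$ observations also appears in the gap between exact and continuous A-optimal designs (Nikolov et al., 2022).

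**Theorem 4.** *Let $m\ge2$ and $N\ge\max(m,K)$.*

*(i) Let $0<p\le\infty$. If $K<m$, then $e(\Phi_p,K,N)=0$. If $K\ge m$, then*
$$e(\Phi_p,K,N)\le\rho_A\,\frac N{N-m+1}.$$

*(ii) For fixed $m$, $K\ge m$ and $0<p<\infty$,*
$$\lim_{N\to\infty}e(\Phi_p,K,N)=\frac{K-m+1}{K}.$$
*For $p\le1$ this limit is also the infimum over $N$.*

**Proof.** (i) Put $n=m-1$. Choose $\mu>0$ such that $\mu(k-n)<k$ for $k=1,\dots,K$. Any $\mu$ will do if $K<m$, and any $\mu<1/\rho_A$ will do if $K\ge m$. Choose $w_1,\dots,w_N$ in the unit ball of $\mathbb R^n$ that span $\mathbb R^n$ and sum to zero. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$, let $\mathbf 1$ be its sum, and let $\Lambda$ be large.

Take $X=S\cup T$, where:

- $S$ consists of $N$ sites with vectors $(1,\Lambda w_i)$;
- $T$ consists of $n$ auxiliary sites with vectors $(0,\Lambda^3\mathbf e_l)$ and $N-n$ sites with the vector $(\sqrt\mu,\Lambda^2\mathbf 1)$.

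We have $M(S)=\operatorname{diag}(N,\Lambda^2\sum w_iw_i^T)$. Under $T$, the first parameter is estimated with variance $\mu^{-1}[(N-n)^{-1}+n\Lambda^{-2}]$, and each of the others with variance $\Lambda^{-6}$. So as $\Lambda\to\infty$,
$$\Phi_p(S)\to N,\qquad\Phi_p(T)\to\mu(N-n).$$

Let a network $S'$ contain $k$ sites of $T$, where $1\le k\le K$. For any vector $z$ with first coordinate $1$ we have $\Phi_p(S')\le\lambda_{\min}[M(S')]\le z^TM(S')z$.

If $S'$ contains all the auxiliary sites, take $z=(1,0)$. This gives
$$\Phi_p(S')\le N-k+\mu(k-n)<N.$$
If the $l$-th auxiliary site is missing, take $z=(1,-\sqrt\mu\,\Lambda^{-2}\mathbf e_l)$. This vector is orthogonal to the vectors of all included sites of $T$, so
$$\Phi_p(S')\le(N-1)(1+\sqrt\mu/\Lambda)^2 .$$
Thus $S$ is $K$-stable for large $\Lambda$, and $e(\Phi_p,K,N)\le N/[\mu(N-n)]$. Let $\mu\to\infty$ if $K<m$, and $\mu\to1/\rho_A$ otherwise.

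(ii) For $p\le1$ the claim follows from (i) and Theorem 3. Let $1<p<\infty$. In view of (i), it suffices to exclude a sequence $N\to\infty$ of problems with $K$-stable networks $S$ and optimal networks $T$ such that $\Phi_p(S)/\Phi_p(T)\le\gamma$, where $0<\gamma<\rho_A$ is fixed.

Suppose that such a sequence exists. By Theorem 3, $\Sigma=M(S)^{-1}$ exists. After rotation and scaling,
$$\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m),\qquad\sigma_1\ge\dots\ge\sigma_m,\qquad\textstyle\sum_l\sigma_l^p=1.$$
Along a subsequence, $\sigma_1,\dots,\sigma_q$ have positive limits and the other $\sigma_l$ tend to zero. Put
$$W=\operatorname{diag}(\sigma_1^{p-1},\dots,\sigma_q^{p-1},0,\dots,0).$$
Let $\Phi_W$ be the linear criterion equal to $1/\operatorname{tr}WM^{-1}$ for $M\succ0$. Then $\Phi_W(S)\to1$. By Hölder's inequality, $\Phi_W(T)\ge\Phi_p(T)\ge1/\gamma$.

Fix $\varepsilon>0$ with $(1-2\varepsilon)\rho_A>\gamma$. Call a station $x\in S$ heavy if $f^T(x)\Sigma f(x)>m/(\varepsilon N)$. These quadratic forms sum to $m$ over $S$, so there are at most $\varepsilon N$ heavy stations.

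For large $N$, Lemma 3 with $B=\delta I$, $\delta\to0$, gives a subset of $T$ of size $N-\lfloor\varepsilon N\rfloor$ on which $\Phi_W\ge(1-2\varepsilon)/\gamma$. Add the heavy stations to it and complete the result to a network $T'$. Apply Theorem 2 to $\Phi_W$, $S$ and $T'$. By (4), the resulting exchange deletes no heavy station, so
$$M(S')\succeq\big[1-Km/(\varepsilon N)\big]M(S).$$
Hence for large $N$ the matrix $\Sigma'=M(S')^{-1}$ exists and satisfies
$$\Sigma'\preceq(1+\eta)\Sigma,\qquad\operatorname{tr}W\Sigma'\le\operatorname{tr}W\Sigma-c/N,$$
where $0\le\eta=O(1/N)$ and $c>0$ does not depend on $N$.

On the segment from $(1+\eta)\Sigma$ to $\Sigma'$ choose $\Sigma''$ with $\operatorname{tr}W\Sigma''=\operatorname{tr}W\Sigma-c/N$. Then $\Sigma'\preceq\Sigma''$. The matrix $Z=(1+\eta)\Sigma-\Sigma''$ satisfies $0\preceq Z\preceq(1+\eta)\Sigma$ and $\operatorname{tr}WZ=O(1/N)$. Partition all matrices after the $q$-th coordinate, the second block being absent if $q=m$. Then
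$$\|Z_{11}\|=O(1/N),\qquad\|Z_{22}\|=o(1),\qquad\|Z_{12}\|^2\le\|Z_{11}\|\,\|Z_{22}\|=o(1/N).$$

With $b=\frac12\lim\sigma_q$ we have
$$\Sigma''\preceq\operatorname{diag}\big(\Sigma''_{11}+b^{-1}\|Z_{12}\|^2I,\ \Sigma''_{22}+bI\big).$$
For large $N$, the $q$ largest eigenvalues on the right are those of the first block. Since $\Sigma''_{11}-\Sigma_{11}=O(1/N)$, Taylor's formula shows that the $q$ largest eigenvalues of $\Sigma''$ contribute to $\operatorname{tr}(\Sigma'')^p$ at most
$$\sum_{l\le q}\sigma_l^p+p\operatorname{tr}W(\Sigma''-\Sigma)+o(1/N)=\sum_{l\le q}\sigma_l^p-\frac{pc}N+o(1/N).$$
The other eigenvalues contribute at most
$$(1+\eta)^p\sum_{l>q}\sigma_l^p=\sum_{l>q}\sigma_l^p+o(1/N).$$
Thus $\operatorname{tr}(\Sigma')^p\le\operatorname{tr}(\Sigma'')^p<1$ for large $N$. This contradicts the $K$-stability of $S$. $\blacksquare$

The E-criterion can lose more. To show this we use three known facts. In the first two, $U$ and $V$ are independent $d\times k$ matrices with independent standard normal entries, and $d\le k$.

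- **(F1)** If $d\to\infty$ and $d/k\to t\in(0,1)$, the empirical distribution of the eigenvalues of $VV^T(UU^T)^{-1}$ converges in probability to a fixed law with support $[\omega(t),1/\omega(t)]$ (Wachter, 1980; Bai and Silverstein, 2010, Ch. 4).
- **(F2)** With probability at least $1-2e^{-a^2/2}$, all singular values of $U$ lie between $\sqrt k-\sqrt d-a$ and $\sqrt k+\sqrt d+a$ (Davidson and Szarek, 2001).
- **(F3)** A 1-Lipschitz function of a standard normal vector falls at least $a>0$ below its median with probability at most $e^{-a^2/2}$ (Gaussian concentration; see the same survey).

**Theorem 5.** *Let $m\to\infty$, and let $K$ and $N$ vary so that $m/K\to t\in(0,1)$, $N/m\to\infty$ and $\log N=o(m)$. Then*
$$e(\Phi_\infty,K,N)\to\omega(t).$$

**Proof.** The lower bound follows from Theorem 3. For the upper bound, fix $0<\mu<\mu'<1/\omega(t)$.

Let $g_1,\dots,g_N,h_1,\dots,h_N$ be independent standard normal vectors in $\mathbb R^m$, and put $\Gamma=N^{-1}\sum g_ig_i^T$. Take $X=S\cup T$, where $S$ has the vectors $\Gamma^{-1/2}g_i$ and $T$ has the vectors $\sqrt\mu\,h_j$. Then $M(S)=NI$. By (F2) and the assumptions on $N$, with probability tending to one,
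$$\Phi_\infty(T)=\mu N(1+o(1)),\qquad\|\Gamma^{-1/2}-I\|=o(1),\qquad\max_i|g_i|\le2\sqrt m. \tag{12}$$
It remains to prove that $S$ is $K$-stable with probability tending to one. This gives $\limsup e(\Phi_\infty,K,N)\le1/\mu$, and we may then let $\mu\to1/\omega(t)$.

Consider an exchange of $k\le K$ stations. Let $U$ and $V$ be the $m\times k$ matrices formed by the included $h_j$ and the deleted $g_i$. The exchange increases $\Phi_\infty$ only if
$$\mu UU^T\succ(\Gamma^{-1/2}V)(\Gamma^{-1/2}V)^T. \tag{13}$$
This requires $k\ge m$. Let $\Delta(U,V)$ be the Euclidean distance, taken over all matrix entries, from $(U,V)$ to the set
$$\mathcal A_k=\{(A,B):\ \mu AA^T\succeq BB^T\}.$$
Under (12), inequality (13) implies
$$\Delta(U,V)\le\|\Gamma^{-1/2}-I\|\cdot2\sqrt{Km}=o(m), \tag{14}$$
uniformly over all exchanges.

For a fixed exchange with $m\le k\le K$, we now show that the median of $\Delta$ is at least a constant times $m$. Let $U_0,V_0$ consist of the first $d=\lfloor km/K\rfloor$ rows of $U,V$. Uniformly in $k$, we have $d/k\to t$ and $d\ge(t-o(1))m$.

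By (F1) and (F2), there are constants $c_1,c_2>0$ such that the following hold with probability tending to one. The convergence is uniform in $k$, because it holds along every sequence $k=k(m)$.

- At least $c_1m$ eigenvalues of $V_0V_0^T(U_0U_0^T)^{-1}$ exceed $\mu'$.
- The smallest singular value of $U_0$ is at least $c_2\sqrt m$.

On this event, the corresponding generalized eigenvectors, padded with zeros, span a subspace $\mathcal Z\subset\mathbb R^m$ of dimension at least $c_1m$. On this subspace $|V^Tz|\ge\sqrt{\mu'}\,|U^Tz|$. So every unit vector $z\in\mathcal Z$ satisfies
$$|V^Tz|-\sqrt\mu\,|U^Tz|\ge c_3\sqrt m,\qquad c_3=c_2(\sqrt{\mu'}-\sqrt\mu).$$
If $(A,B)\in\mathcal A_k$, then $|B^Tz|\le\sqrt\mu\,|A^Tz|$. The triangle and Cauchy–Schwarz inequalities give
$$c_3^2m\le(1+\mu)\big(|(U-A)^Tz|^2+|(V-B)^Tz|^2\big).$$
Summing over an orthonormal basis of $\mathcal Z$ gives $\Delta^2\ge c_1c_3^2m^2/(1+\mu)$.

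Thus there is $c>0$ such that, for large $m$ and all $k\in[m,K]$, the median of $\Delta$ is at least $2cm$. Since $\Delta$ is 1-Lipschitz, (F3) gives
$$\mathbf P\{\Delta(U,V)\le cm\}\le e^{-c^2m^2/2}.$$
There are at most $KN^{2K}=e^{o(m^2)}$ exchanges. With probability tending to one, all those with $k\ge m$ therefore have $\Delta>cm$. By (14), no exchange satisfies (13), and $S$ is $K$-stable. $\blacksquare$

**Note 1.** By the proof of Theorem 3, any constant valid in (5) is a lower bound for $e(\Phi_\infty,K,N)$. Hence the constant $\rho_E$ in Theorem 1 is asymptotically best possible in the regime of Theorem 5. By Theorem 4(i), no positive constant is possible when $K<m$.

**Note 2.** For fixed $m$ and $K$, the exact worst-case E-efficiency remains open. Theorems 3 and 4 place its infimum over $N$ between $\rho_E$ and $\rho_A$.
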